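# Logarithmic ageing in the majority game and in mixed majority–minority games with fast fundamentalists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behaviour of the effective ($N\to\infty$) process of the batch mixed majority–minority game, with fundamentalists who equilibrate between two updates of the trend-followers. We assume that initial preferences are non-zero and integrable, and that the number of fundamentalists is at most a small universal fraction of the number of information patterns. This covers the pure batch majority game at every $\alpha$, and every fraction $f>0$ of trend-followers at large $\alpha$. We prove that the system freezes, but no faster than a negative power of $\log t$, so that approaching the final predictability within $\varepsilon$ takes at least $\exp(\varepsilon^{-c})$ steps. The frozen state has long-term memory, and the score drifts have a linear pseudogap whose coefficient we find exactly.

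## 1. Introduction

The theory of minority games rests on a simple picture of the inefficient phase. After a transient, the agents reach a state that has forgotten its past and is fixed by a few persistent order parameters [2]. De Martino, Giardina and Mosetti [1] carried this picture over to a market of fundamentalists and trend-followers, and met an ambiguity. A trend-follower reinforces her own choice, so over a whole interval of persistent fields she can freeze at either strategy. They proposed two rules for that interval. Which state the dynamics selects, and how long the selection takes, remained open even for the pure majority game, whose many stationary states were studied in [3].

Here we show that learning drives the market to the edge of stability. Each change of strategy perturbs the other agents, and at late times it provokes one further change on average. Accumulated scores allow an agent to survive a short adverse period without switching, which leaves more agents close to switching later. A market that is already critical can absorb this surplus only by slowing down. The resulting time scales are stretched-exponentially long.

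Related phenomena are familiar in spin glasses. Stability bounds on local fields go back to [4], and their saturation by zero-temperature dynamics has been studied numerically and heuristically [5–7]. We borrow from [6] the picture of fields diffusing towards an absorbing wall. Memory onset in minority games was studied in [8], and ageing of learning in the Sherrington–Kirkpatrick game in [9]. Exponential lower bounds for learning in potential games are known for specially constructed instances [10, 11]. Our bound concerns typical disorder, and it is proved without any ansatz on correlations or responses.

Sec. 2 defines the model and states the theorem. Sec. 3 proves freezing, and Sec. 4 obtains a first bound on its speed from a persistence problem. Sec. 5 derives the pseudogap and the logarithmic bound. Sec. 6 lists what remains open. Three general estimates are collected in the Appendix.

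## 2. Definitions and outline of the results

There are $N$ agents, of whom $fN$ are trend-followers, and $P=\alpha N$ patterns. With the quenched variables $\xi_i^\mu,\Omega^\mu$ of [1], put
$$A^\mu(t)=\Omega^\mu+\frac1{\sqrt N}\sum_i\xi_i^\mu s_i(t),\qquad h_i(t)=\frac1{\sqrt P}\sum_\mu\xi_i^\mu A^\mu(t),\qquad H(t)=\frac1P\sum_\mu A^\mu(t)^2 .$$
Trend-followers use the batch rule of [1], with scores divided by $2\sqrt\alpha$:
$$y(t+1)=y(t)+h(t),\qquad s(t)=\operatorname{sign}y(t).\tag{1}$$
At each step the fundamentalists' variables $s_i(t)\in[-1,1]$ minimize $H(t)$. Equivalently,
$$s(t)=-\operatorname{sign}h(t)\quad\text{unless }h(t)=0.\tag{2}$$
This is the dynamical form of the nested optimization in [1], and it has the same stationarity conditions as the original game. For $f=1$ it is exactly the batch game of [1]. For $f<1$ it differs in that the fundamentalists are fast.

As in [1], the limit $N\to\infty$ is described by one effective agent. With probability $f$ she obeys (1), and otherwise (2). Her drift is
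$$h(t)=\theta(t)+\sum_{t'\le t}R(t,t')\,[a\,s(t')+\zeta(t')],\qquad a=\frac{\sqrt\alpha}2,\qquad R=(I+G)^{-1}.\tag{3}$$
Here $R(t,t)>0$, the noise $\zeta$ is centred Gaussian and independent of her type and of $y(0)$, and
$$\mathbb E\,\zeta(t)\zeta(t')=\frac{1+\mathbb E\,s(t)s(t')}4,\qquad G(t,t')=-\frac1{4a}\,\frac{\partial\,\mathbb E s(t)}{\partial\theta(t')}.\tag{4}$$
Averages include the type, and everything is evaluated at $\theta=0$. With $Z=R\zeta$, the predictability is $H(t)=2\,\mathbb EZ(t)^2$.

We take (1)–(4) as the definition of the infinite system, and all our results concern these equations. For rigorous finite-time derivations of such equations with regular update rules, see [12, 13].

Let $\bar\phi_t$ be the probability that the agent is a fundamentalist with $|s(t)|<1$. A trend-follower *switches at step $t$* if $s(t+1)\ne s(t)$. Let $v(t)$ be the probability that the agent is a trend-follower who switches at some step $\ge t$.

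**Theorem.** *There is a universal $\rho_0>0$ with the following property. Let $0<f\le1$, $\alpha>0$ and $1-f\le\rho_0\alpha$. Assume $y(0)\ne0$ almost surely and $\mathbb E|y(0)|<\infty$. Then:*

1. *(Freezing.) Almost every trend-follower switches finitely often, and her drift has a limit $h_\infty$. Moreover $H(t)$ increases to a finite limit $H_\infty$, and $\bar\phi_t$ tends to a limit $\bar\phi$.*
2. *(Logarithmic ageing.) There is $\kappa<\infty$ such that, for all large $t$,*
$$v(t)\ge(\log t)^{-\kappa},\qquad H_\infty-H(t)\ge(\log t)^{-\kappa}.$$
3. *(Pseudogap.) As $x\downarrow0$,*
$$\mathbb P\big(|h_\infty|\le x\mid\text{trend-follower}\big)\sim\frac{x^2}{f\,(1-\bar\phi/\alpha)}.$$
4. *(Long-term memory.) For some fixed $t'$, $G(t,t')$ does not tend to $0$ as $t\to\infty$.*

The first rule of [1] gives $|h_\infty|$ a hard gap, and the second gives it a positive density at zero. Part 3 excludes both. Part 4 shows that the weak long-term memory assumption behind them fails. In particular, neither rule describes the pure batch majority game at any $\alpha$.

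*Conventions.* Relabelling strategies, we take $y(0)>0$. Put $\rho=(1-f)/\alpha$. Constants $c,C$ may depend on $\alpha$, $f$ and the law of $y(0)$, while $C_1$ is universal. The symbol $x^{p-}$ denotes a quantity that is $O(x^{p-\epsilon})$ for every $\epsilon>0$.

## 3. Freezing

### 3.1 Positivity

Write $I+G=\operatorname{diag}(1/K_t)-M$, with $M$ strictly lower triangular. Then
$$h(t)=K_t[a\,s(t)+\hat h(t)],\qquad \hat h(t)=\zeta(t)+\sum_{t'<t}M(t,t')h(t').$$
For a fundamentalist, $s=-\operatorname{clip}(\hat h/a)$ and $h=K_t\operatorname{sign}(\hat h)(|\hat h|-a)_+$, where clip is the projection on $[-1,1]$. Let $\iota_t$ indicate a fundamentalist with $|\hat h(t)|<a$.

The covariance of $\zeta(0),\dots,\zeta(t)$ is non-degenerate, by induction. Indeed, non-degeneracy up to $t$ gives positive probability to every sign sequence $s(1),\dots,s(t+1)$ of a trend-follower.

**Lemma 1.** *One has $K_t=1-\bar\phi_t/\alpha\ge\frac12$, and $M,R\ge0$ entrywise. The two types contribute non-negatively to $M$.*

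*Proof.* Equation (4) gives $G(t,t)=\bar\phi_t/(\alpha K_t)$, which determines $K_t$. Suppose that the rows before $t$ are non-negative. A trend-follower's $s(t)$ is then non-decreasing in $\theta$, so her contribution $M_2(t,t')$ is non-negative.

For a fundamentalist put $\lambda(u)=\partial(\theta(u)-h(u))/\partial\theta(t')$. It vanishes for $u<t'$ and equals $\iota_{t'}$ at $u=t'$. For $t'<u<t$ it equals $(1-\iota_u)K_u\sum_{u'}M(u,u')\lambda(u')\ge0$. Since $a\,\partial s(t)/\partial\theta(t')=\iota_t\sum_uM(t,u)\lambda(u)$, we get
$$\Big(1-\frac{\mathbb E\iota_t\iota_{t'}}\alpha\Big)M(t,t')=M_2(t,t')+\frac1\alpha\sum_{t'<u<t}M(t,u)\,\mathbb E[\iota_t\lambda(u)].$$
Downward induction on $t'$ gives $M\ge0$, and hence $R\ge0$. ∎

The last display bounds the new row of $M$ in terms of the earlier rows. Brouwer's theorem, applied to this row and the new row of the covariance, therefore shows that (1)–(4) have a solution.

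By Lemma 1, raising $\zeta$ raises $y,s,h$ for a trend-follower. For a fundamentalist it raises $\hat h$ and lowers $s$.

### 3.2 The fundamentalists' response

Let $\mathcal H=\mathbb R\oplus L^2(\mathbb P)$, with elements $u=(u_0,u_1)$. Put
$$e_0=(1,0),\qquad b(t)=\tfrac12(1,s(t)),\qquad A(t)=\sum_{t'}R(t,t')b(t').$$
We may assume that the probability space carries countably many spare Gaussian variables. Then $b(t)\mapsto\zeta(t)$ extends to a linear isometry $W$ from $\mathcal H$ to Gaussian variables independent of the type and of $y(0)$.

Define the contraction $\Pi:L^2\to\mathcal H$ by $\langle\Pi F,u\rangle=\mathbb E\,FW(u)$. If $F$ is bounded and supported on an event of probability $p$, then $|\Pi F|\le p^{1-}$. Gaussian integration by parts turns (3) and (4) into
$$A(t)=b(t)+\frac{\Pi s(t)}{4a},\qquad h(t)=W(A(t))+2aA_1(t).\tag{5}$$
Thus $|A(t)|$ and $\mathbb Eh(t)^2$ are bounded, and the row sum $\bar R(t)=2A_0(t)$ lies in $[\frac12,C]$. For any time increment $\Delta$ and any $u\in\mathcal H$,
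$$\mathbb E[\Delta s\,(W(u)+2au_1)]=4a\langle\Delta A,u\rangle.\tag{6}$$

Put $\|u\|_*=\sup_t|\langle b(t),u\rangle|$. For a fundamentalist, $\iota_T$ and $\iota_Ts(t)$ are sums of a bounded number of bounded monotone functions of $\zeta$. So (A3) gives
$$|\Pi(\iota_TW(u))-\bar\phi_Tu|+|\mathbb E\,\iota_Ts(t)W(u)|\le C_1(1-f)\|u\|_*.\tag{7}$$
Also, her $\hat h(T)$ increases with slope at least $\frac12$ in $W(e_0)$, so it has a uniformly bounded density.

**Lemma 2.** *Let $\Delta$ be the increment from $T$ to $t$, and let $d$ be the probability of a trend-follower with $\Delta s\ne0$. Then*
$$|\Delta A-K_T\Delta b|\le d^{1-},\qquad \big||\Delta A|^2-K_Td\big|\le d^{3/2-},\qquad \mathbb E|\Delta\iota|\le d^{1/2-}.$$

*Proof.* Put $U=\Delta A/K_T$ and $Y=U-\Delta b$. By (6), $4a|\Delta A|^2=\mathbb E\,\Delta s\Delta h$. Fundamentalists contribute non-positively, so Cauchy–Schwarz gives $|U|\le C\sqrt d$.

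Condition (2) is equivalent to $s=-\operatorname{clip}(h/(aK_T)-s)$ at both times. With $S=W(U)+2aY_1$, a fundamentalist therefore has
$$\Delta s=\operatorname{clip}\frac{\hat h(T)}a-\operatorname{clip}\frac{\hat h(T)+S}a=-\frac{\iota_TW(U)}a+r+r'.\tag{8}$$
Here $|r'|\le2|Y_1|$ and $|r|\le|W(U)|/a$, and $r$ vanishes unless $\big||\hat h(T)|-a\big|\le|W(U)|$. Set $r=r'=0$ for trend-followers. The bounded density gives $\mathbb E|r|+|\Pi r|\le d^{1-}$ and $\|r\|_2\le d^{3/4-}$. Moreover $|\Pi r'|\le2\sqrt{1-f}\,|Y|$.

By (5), $Y=(1-K_T)U+\Pi\Delta s/4a$. Insert (8) here and in $\langle b(t'),\Delta b\rangle=\frac14\mathbb E\,s(t')\Delta s$. Using (7) and $1-K_T=\bar\phi_T/4a^2$, we obtain
$$|Y|\le C_1\rho\|U\|_*+\sqrt\rho\,|Y|+d^{1-},\qquad \|U\|_*\le2|Y|+C_1\sqrt\rho\,\|U\|_*+d^{1-}.$$
For small $\rho_0$ this gives $|Y|\le d^{1-}$.

For a fundamentalist, $\Delta\iota$ and $\Delta s\Delta h$ vanish unless $\big||\hat h(T)|-a\big|\le|S|$. This event has probability $d^{1/2-}$. Since $|\Delta s\Delta h|\le CS^2$, it contributes $d^{3/2-}$ to $\mathbb E\Delta s\Delta h$. Trend-followers have $\Delta h=K_T(a\Delta s+S)$ and contribute $4aK_Td+d^{3/2-}$. ∎

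### 3.3 Proof of part 1

Both types satisfy $(s(t+1)-s(t))h(t)\ge0$. By (6),
$$H(t+1)-H(t)\ge2|A(t+1)-A(t)|^2.\tag{9}$$
Let $p_t$ be the probability of a switch at step $t$. A switch requires $|y(t)|\le|h(t)|$, and $y(t)$ increases with slope at least $t/4$ in $W(e_0)$. Hence
$$p_t\le C\inf_x(x/t+x^{-2})\le Ct^{-2/3}.\tag{10}$$
Lemma 2 and (9) now show that $\delta(t)=\sum_{t'\ge t}p_{t'}$ is finite, and that
$$H_\infty-H(t)\ge\delta(t)/2\ge v(t)/2\quad\text{for large }t.\tag{11}$$
Consequently $A(t)\to A_\infty$, $\iota_t\to\iota$ in $L^1$, and $K_t\to K=1-\bar\phi/\alpha$.

For a trend-follower, the increments of $h$ have three parts. The first is the increment of $Z$. The second is a jump $2aK_t\ge a$ at each switch, in the direction of the new strategy. The third is a remainder coming from $2aA_1$. Over a single step, or over an interval $[t,t']$ on the event that it contains no switch, the remainder has $L^2$ norm $(\delta(t)-\delta(t'))^{1-}$, by Lemma 2.

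Between two consecutive switches, the first and third parts must cancel a jump. Apply (A2) to $Z$ with $q=4$ and to the remainder with $q=2$. The expected number of switches after $T$, beyond the first, is then $\delta(T)^{2-}$. In particular $\delta\sim v$.

Let $O_T$ be the oscillation of $h$ on $[T,\infty)$ with the jumps removed. The same bounds and (A1) give, with $v=v(T)$,
$$\mathbb P(O_T>\lambda\ \text{ or two switches after }T)\le v^{2-}\lambda^{-2},\qquad \sqrt v\log(1/v)\le\lambda\le1.\tag{12}$$
This proves part 1.

Let $\tau$ be the last switching step, with $\tau=-\infty$ for fundamentalists and for agents who never switch. Thus $v(t)=\mathbb P(\tau\ge t)$.

**Lemma 3.** *There is a standard Brownian motion $B$, jointly Gaussian with $W$, such that*
$$Z(t)=Z_\infty+\sqrt K\,B(v(t))+\mathcal E(t),\qquad\|\mathcal E(t)\|_2\le Cv(t)^{0.74}.$$
*The covariance of $\int g\,dB$ with $W(e_0)$, or with any $Z(t)$, is at most $C\int|g|$ in modulus.*

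*Proof.* Put $\Lambda u=(0,\iota W(u))/2a$ and $\mathcal U=(I+\Lambda)^{-1}$. For small $\rho_0$, $\Lambda$ contracts both $|\cdot|$ and $\|\cdot\|_*$ by a factor $\frac12$, by (7). Put $e(t)=(0,-s_\infty1_{\tau\ge t})$. Equation (8), between $t$ and $\infty$, gives
$$|A(t)-A_\infty-K\,\mathcal Ue(t)|\le v(t)^{3/4-}.$$

Consider vectors $\beta=(0,\beta_1)$ supported on trend-followers. They are orthogonal to the range of $\Lambda$, and $\|\mathcal U\beta\|_*\le\mathbb E|\beta_1|$. From $\mathcal U\beta=\beta-\Lambda\mathcal U\beta$ and (7),
$$K\langle\mathcal U\beta,\mathcal U\beta'\rangle=\langle\beta,\beta'\rangle+O(\mathbb E|\beta_1|\,|\beta'|).$$
So the isometry $J$ in the polar decomposition of $\mathcal U$ on this subspace satisfies $|J\beta-\sqrt K\mathcal U\beta|\le C\mathbb E|\beta_1|$.

Set $B(v(t))=W(Je(t))$, and complete $B$ with independent Brownian pieces. The covariance bound follows from $\|J\beta\|_*+|\langle e_0,J\beta\rangle|\le C\mathbb E|\beta_1|$ and the bounded row sums of $R\ge0$. ∎

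## 4. Persistence

Let $n(w)=\min\{t:v(t)<w\}$ and $w_j=2^{-j}$. Let $\mathcal B_T$ be the event that the agent is a trend-follower with $s(t)=1$ for $t\le T$ and $s_\infty=-1$. Then $\mathbb P(\mathcal B_{n(w)})<w$. We obtain a competing lower bound.

Fix a small $w=w_k$ and put $L=\log(1/w)$. Choose a dyadic $w_*=w_{j_*}$ of order $L^{-40}$. For $j_*\le j\le k$ define
$$x_j=\frac{B(w_j)}{\sqrt{w_j}},\qquad \mathcal S_j=\Big\{\sum_{t'\le t}B(v(t')\wedge w_*)\ge0\ \text{ for all }t<n(w_j)\Big\}.$$
Given $Q>1$, call scale $j$ *fast* if $n(w_{j+1})\le Qn(w_j)$.

**Lemma 4.** *For a constant $C_2$, the event $\mathcal S=\mathcal S_k\cap\{1\le x_k\le C_2\}$ has probability at least $c\sqrt w\,(1+c_Q)^F$. Here $c_Q>0$, and $F$ counts the fast scales in $[j_*,k)$.*

*Proof.* Put $m_j=\mathbb E[x_j^+;\mathcal S_j]$ and $m_j'=\mathbb E[(x_j^+)^3;\mathcal S_j]$. As $u$ decreases, $B(u)/u$ is a martingale. The paths that stay positive on $[w_{j+1},w_j]$ therefore give $m_{j+1}\ge m_j/\sqrt2$.

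Positively correlated Gaussian variables are associated [14], so $\mathbb P(\mathcal S_j)\le Cm_j$. Also, $\sqrt2\,x_{j+1}-x_j$ is a standard Gaussian independent of the past, so $m'_{j+1}\le m'_j/2+Cm_j$. Thus $m_j'\le Cm_j$, and Hölder's inequality gives $m_j,m_j'\le C\mathbb P(\mathcal S_j)$.

The increasing event
$$\Big\{x_j\ge1,\ \sum_{t<n(w_j)}B(v(t)\wedge w_*)\ge n(w_j)\sqrt{w_j}\Big\}$$
has probability at least $c$. By association and the third-moment bound, its intersection with $\mathcal S_j\cap\{x_j\le C_2\}$ has probability at least $cm_j$, for large $C_2$.

Suppose $j$ is fast. On this intersection, consider continuations that cross zero, stay above $-\sqrt{w_j}/Q$, and end with $x_{j+1}\ge1$. They belong to $\mathcal S_{j+1}$ and were not counted before. Hence $m_{j+1}\ge(1+c_Q)m_j/\sqrt2$. Iterating proves the lemma. ∎

**Lemma 5.** *There is a subevent of $\mathcal B_{n(w)}$ of probability at least $w^{1/2+o(1)}\mathbb P(\mathcal S)$. It can be chosen so that $h(n(w))$ is of order $\sqrt w$ on it, provided $w-v(n(w))\le w^2$.*

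*Proof.* An agent who keeps $s=1$ has drift $h^+(t)=Z(t)+a\bar R(t)$, and always $h\le h^+$. It suffices to have $h^+_\infty<0$, with the score computed from $h^+$ positive up to time $n(w)$.

Fix $0<\epsilon<1/80$. Put $\Xi=2\int_0^1u^{\epsilon-1/2}dB-\lambda W(e_0)$, with $\lambda$ chosen so that $\Xi$ is uncorrelated with $Z_\infty$. By Lemma 3, $\operatorname{Cov}(\Xi,Z(t))\ge v(t)^{1/2+\epsilon}$ for large $t$. Choose $y_*>0$ with $\mathbb P(y(0)>y_*)>0$. Then choose $\sigma>0$ so small that, for all $t$,
$$y_*+3\sigma\sum_{t'<t}\operatorname{Cov}(\Xi,Z(t'))\ge3\sigma\sum_{t'<t}v(t')^{1/2+\epsilon}.$$

A fixed Cameron–Martin shift replaces $h^+$ by $Z+3\sigma\operatorname{Cov}(\Xi,Z)$. It changes probabilities exceeding $w^{10}$ by factors $e^{O(\sqrt L)}$. After this shift, it suffices to have $y(0)>y_*$, the event $\mathcal S$, and
$$-\sigma w^{1/2+\epsilon}<Z_\infty<0,\qquad\sup_t\frac{|\mathcal E(t)|}{v(t)^{0.7}}\le\sigma,\qquad\sup_{w_*\le u\le1}\frac{|B(u)-B(w_*)|}{u^{1/2+\epsilon}}\le\sigma.\tag{13}$$

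Split the Gaussian space into three independent parts: $B$ on $[0,w_*]$, the remaining component of $Z_\infty$, and the rest.

The first part determines $\mathcal S$. By Lemma 3, its contribution to $Z_\infty$ has standard deviation $O(\sqrt{w_*})$. Its contribution to $\mathcal E(t)/v(t)^{0.7}$ has standard deviation at most
$$C\min\big(\sqrt{w_*}\,v(t)^{-0.7},\,v(t)^{0.04}\big)\le Cw_*^{1/37}.$$
Apply (A1) on each dyadic range of $v(t)$. Outside probability $w^{10}$, these contributions are uniformly $o(1)$.

The second part then meets the first condition of (13) with probability at least $cw^{1/2+\epsilon}$. Its value is $o(1)$, and so are its contributions to the two suprema.

For the third part, require both suprema to be at most $\sigma/2$. By Anderson's inequality and the Gaussian correlation inequality [15], the probability is at least the product of the two corresponding probabilities for the full process. The first is a positive constant, because $\mathcal E(t)/v(t)^{0.7}\to0$ almost surely. The second is at least $\exp(-Cw_*^{-2\epsilon})=e^{-o(L)}$, by the Brownian small-ball estimate on dyadic intervals.

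Since $\epsilon$ is arbitrary, the first claim follows. On our event $h(n(w))=\sqrt K B(v(n(w)))+o(\sqrt w)$, which gives the second claim. ∎

Compare Lemmas 4 and 5 with $\mathbb P(\mathcal B_{n(w)})<w$. For every $Q$, the number of fast scales is $o(L)$. Hence, for all fixed $\theta<1$ and $p<\infty$, and all small $w$,
$$\mathbb P(\mathcal B_{n(w)})\ge w^{1+o(1)},\qquad \frac{n(w)}{n(w^\theta)}\ge w^{-p},\qquad w-v(n(w))\le w^{100}.\tag{14}$$
The last bound uses (10). It lets us treat $v$ as a continuous clock. In particular, $V=v(\tau)$ is distributed near $0$ as Lebesgue measure, up to a negligible mesh. We set $V=\infty$ if $\tau=-\infty$.

**Proof of part 4.** Suppose that $M(t,t')\to0$ for every $t'$. Let $\mathcal F$ be the event that the agent is a trend-follower with $s_\infty=-1$, and put $e=(\mathbb P(\mathcal F),1_{\mathcal F})$. The corresponding shift of $\zeta$ is $\varphi(t)=\mathbb P(\mathcal F,s(t)=1)$. It is non-negative, positive at $t=0$, and tends to $0$.

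The sequence $F=R\varphi=\langle e,A(\cdot)\rangle$ converges. From $\bar R/K_t=1+M\bar R$, the row sums of $M$ tend to $1/K-1/\bar R_\infty$. Then $F/K_t=\varphi+MF$ forces $F_\infty=0$. In particular $R(t,0)\to0$.

By Lemma 1, the trend-followers' contribution to $\mathbb E\,s(t)W(e)$ lies between $0$ and $4a(MF)(t)$, which tends to $0$. Their $s_\infty$ is monotone in $W(e)$, so it is constant along almost every line in direction $e$. But $Z_\infty$ is constant on these lines. If $|Z_\infty|<a\bar R_\infty$, a large positive shift gives $s\equiv1$, and a large negative shift gives $s(t)=-1$ for all $t\ge1$. This is a contradiction. ∎

## 5. Marginality and ageing

Put $X(t)=s(t)h(t)/\sqrt K$ for trend-followers, and $X=+\infty$ for fundamentalists. Write $X_w=X(n(w))$ and $X_0=X(\infty)$. Then $X_0\ge0$. A switch requires $X\le0$, so the *overshoot* $\vartheta=-X(\tau)$ is non-negative.

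### 5.1 Diffusion near the threshold

**Lemma 6.** *For small $w$ there is a Brownian motion $\beta$, independent of the agent's past up to $T=n(w)$, such that the following holds outside probability $w^{1.05}$. From time $T$ up to and including the next switching step,*
$$\Big|X(t)\wedge w^{0.49}-\big(X_w+\beta(w-v(t))\big)\wedge w^{0.49}\Big|\le Cw^{0.51}.$$
*After that switch, $X\ge a/2$ forever.*

*Proof.* Put $T_0=n(w^{2/3})$. By (12), outside probability $w^{4/3-}$, any switch after $T_0$ is followed by $X\ge a/2$ forever. This also settles the agents who switch between $T_0$ and $T$.

*Step 1: few drifts are very negative.* Put $T'=n(w^{0.99})$. Outside probability $w^{1.08-}$, there is at most one switch after $T'$, and $O_{T'}\le w^{0.45}/4$. If also $X_w<-w^{0.45}$, then $s(T)h(t)\le-cw^{0.45}$ on $[T',T]$. This forces $|y(T')|\ge c(T-T')w^{0.45}$. Since $\mathbb E|y(T')|\le CT'$, (14) gives
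$$\mathbb P(X_w<-w^{0.45})\le w^{1.08-}.\tag{15}$$

*Step 2: conditional anticoncentration.* Let $\mathcal C$ specify a trend-follower's signs up to a time $t\ge T$, with $s$ constant on $[T_0,t]$. Put $p=\mathbb P(\mathcal B_{T_0})$ and $e=(\sqrt p,-1_{\mathcal B_{T_0}}/\sqrt p)$, so that $1\le|e|^2\le2$.

The corresponding shift of $\zeta(t')$ is $\mathbb P(\mathcal B_{T_0},s(t')=-1)/\sqrt p$. It is non-negative and vanishes up to $T_0$. By (14), it is at least $w^{1/3+o(1)}$ from $T$ on.

Given all other coordinates, $\mathcal C$ is therefore empty, a half-line, or the whole line in $W(e)$. On it, $h(t)$ is affine with slope at least $w^{1/3+o(1)}$. The Gaussian Mills ratio gives
$$\mathbb P\big(\mathcal C,\ |X(t)|\le x,\ |W(e)|\le\log(1/w)\big)\le x\,w^{-1/3-}\,\mathbb P(\mathcal C).\tag{16}$$

*Step 3: the Gaussian part.* Let $\pi$ be the probability of $\tau\ge T$, given the type and $s(0),\dots,s(T)$. By (12) and (15), outside probability $w^{1.08-}$, the event $\tau\ge T$ implies that $|X_w|\le w^{0.45}$ and that $s$ is constant on $[T_0,T]$. Since $\mathbb E\pi\le w$, (16) gives $\mathbb E\pi^2\le w^{1.08-}$.

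Let $\mathsf P$ project on the span of $b(0),\dots,b(T)$, and take $U$ as in Lemma 2. Test $U$ against a unit vector $g$ of this span, using (8). Trend-followers contribute at most $\|\pi\|_2$. Since $\iota_Tg_1$ is determined by the past, we may replace $W(U)$ by $W(\mathsf PU)$ in the fundamentalists' term. Thus
$$|\mathsf PU|\le\|\pi\|_2+\sqrt\rho\,|\mathsf PU|+Cw^{0.74},$$
and $|\mathsf PU|\le w^{0.54-}$.

By Lemma 3, the same bound holds for the projection of $B(v(t))-B(w)$ on the past noise. Replace that projection by an independent copy, and multiply by $s(T)$. This defines a Brownian motion $\beta$ independent of the past. By (A1), outside probability $w^{10}$, it approximates $s(T)(Z(t)-Z(T))/\sqrt K$ uniformly within $w^{0.53}$.

*Step 4: the remainder.* For a dyadic multiple $\lambda$ of $w^{0.51}$, let $t_\lambda$ be the first time $t\ge T$ such that $s$ is constant on $[T_0,t]$ and $2a|A_1(t)-A_1(T)|\ge\lambda$. This time is determined by the sign history, and (A2) gives $\mathbb P(t_\lambda<\infty)\le w^{2-}\lambda^{-2}$.

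Suppose the asserted approximation fails at time $t$. Take the largest $\lambda$ with $t_\lambda\le t$. One of the two compared values is below $w^{0.49}$. Together with (15), this gives $|X(t_\lambda)|\le C(\lambda+w^{0.45})$ outside the exceptional events already considered. By (16), the total probability is at most
$$\sum_\lambda w^{2-}\lambda^{-2}(\lambda+w^{0.45})\,w^{-1/3}\le w^{1.09}.\qquad∎$$

Let $\Phi$ be the Gaussian distribution function. Since $X_0\ge0$, an agent with $X_w+\beta(w)<-\sqrt w$ must switch or be exceptional. Hence $\mathbb E\,\Phi(-X_w/\sqrt w-1)\le2w$. With Lemma 6 and the reflection principle, this gives
$$\mathbb P(X_w\le\sqrt w)\le Cw,\qquad\sup_{u\le x^2}\mathbb P(X_u\le x)\le x^{2-}.\tag{17}$$

From now on $\eta=0.003$.

**Lemma 7.** *Let $0\le w'<w$, and let $\partial_u\psi=\frac12\partial_x^2\psi$ for $w'<u\le w$. Assume $|\psi|\le1$, $|\partial_x\psi|\le w^{-1/2}$, and $|\psi|\le w^{10}$ for $x\ge\sqrt w\log(1/w)$. Then*
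$$\mathbb E\psi(X_w,w)=\mathbb E\psi(X_{w'},w')+\mathbb E[\psi(-\vartheta,V);\,w'\le V<w]+O(w^{1+\eta}).$$

*Proof.* Put $\ell=w^{-1/150}$. Starting from $w'$, cut the interval into blocks $[u',u]$ of length $w/\ell$, the last possibly shorter. Apply Lemma 6 at each $u$. By independence,
$$\mathbb E\psi(X_u,u)=\mathbb E\psi(X_u+\beta(u-u'),u').$$

For agents who do not switch in the block, replace the right-hand integrand by $\psi(X_{u'},u')$. By (17), this costs $w^{1.01-}$. For those who switch, $\psi(X_{u'},u')$ is negligible, and the integrand is $\psi(-\vartheta,V)+O(\ell^{-1/2}\log(1/w))$. The total error is $w^{1-}(\ell w^{0.01}+\ell^{-1/2})=O(w^{1+\eta})$. ∎

### 5.2 Two monotone quantities

We test against a backward heat kernel, as in parabolic monotonicity formulas. Put
$$\omega(x,u)=x\,u^{-3/2}e^{-x^2/2u},\qquad D(w)=\mathbb E\,\omega(X_w,w),\qquad D^+(w)=\mathbb E\,\omega(X_w,w)_+.$$
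Since $\omega$ is odd, Lemma 7 gives
$$D(w/2)-D(w)=\mathbb E[\omega(\vartheta,V);\,w/2\le V<w]+O(w^\eta).\tag{18}$$

The function $\omega$ also solves the heat equation on $x>0$ with an absorbing boundary. Paths of $X_w+\beta$ that stay above $2Cw^{0.51}$ do not switch. Counting only those paths, and using (17) to absorb the displacement of the boundary, we get
$$D^+(w')\ge D^+(w)-Cw^\eta.\tag{19}$$
This holds first for $w/16\le w'\le w$, and then for all $0<w'\le w$ by summation.

Lemma 5 and (14) give $D^+(w_k)\ge w_k^{o(1)}$. So (19) implies $D^+(w)\ge c$ for all small $w$. Propagating by the absorbing heat kernel from the scale $w\log^4(1/w)$ down to $w$ then gives
$$\mathbb P(\sqrt w\le X_w\le2\sqrt w)\ge cw.\tag{20}$$

Define the normalized overshoots
$$\Theta_j=w_j^{-1}\,\mathbb E\big[1\wedge(\vartheta/\sqrt{w_j});\,w_{j+1}\le V<w_j\big]\le1.$$

**Lemma 8.** *Let $g$ be Lipschitz and compactly supported, with $\int g=0$. Then*
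$$\frac{\mathbb E\,g(X_0/\sqrt{w_k})}{w_k}=\frac{D(w_k)}{\sqrt{2\pi}}\int xg+\int|x|g+O\Big(w_k^\eta+\sum_j2^{-|j-k|/2}\Theta_j\Big).$$

*Proof.* Put $w=w_k$ and $c_g=(2\pi)^{-1/2}\int xg$. Let $\psi$ be the heat flow of $w^{-1}g(\cdot/\sqrt w)$, and put $\tilde\psi=\psi-c_g\omega$. For $u\ge w$, Taylor expansion gives $|\tilde\psi|\le C\sqrt w\,u^{-3/2}$ and $|\partial_x\tilde\psi|\le C\sqrt w\,u^{-2}$, with Gaussian tails.

Apply Lemma 7, suitably rescaled, to $\psi$ on $[0,w]$. Apply it to $\tilde\psi$ on each dyadic interval between $w$ and a fixed small $\bar w$. The left side of the lemma becomes
$$c_gD(w)-\mathbb E[\psi(-\vartheta,V);V<w]-\mathbb E[\tilde\psi(-\vartheta,V);w\le V<\bar w]+O(w^\eta).$$
Replacing $\vartheta$ by $0$ costs the stated sum of the $\Theta_j$. Since $V$ is uniform, the two expectations then contribute $-\int_0^\infty\psi(0,u)\,du=\int|x|g$, up to $O(w^\eta)$. ∎

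Take $g$ supported in $x<0$, with $\int xg\ne0$. The left side vanishes because $X_0\ge0$. This gives the criticality condition
$$|D(w_k)-\sqrt{2\pi}|\le Cw_k^\eta+C\sum_j2^{-|j-k|/2}\Theta_j.\tag{21}$$
In particular $D(w_k)$ is bounded. By (17) and (19), so is $D^+$. Put
$$q_k=D(w_{k+1})-D(w_k)+D^+(w_{k+1})-D^+(w_k)+C_3w_k^\eta,\qquad\gamma_k=\sum_{j=k-2}^{k+1}q_j.$$
For large $C_3$, (18) and (19) show that $q_k$ dominates $w_k^\eta$ and each of the two increments. Moreover $\sum q_k<\infty$.

### 5.3 Speed and overshoot

**Lemma 9.** *Let $r\ge w^{1.01}$ and $w/8\le u-r<u\le w/2$. If*
$$n(u-r)-n(u)\le8\,(n(u)-n(w)),$$
*then $D^+(w/16)-D^+(w)\ge c(r/w)^2-Cw^\eta$.*

*Proof.* Start from the agents in (20). Require the approximating Brownian path to do the following:

- stay above $\sqrt r$ until the clock reaches $u$;
- cross zero between $u$ and $u-r$, while staying above $-\sqrt r/10$;
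- stay above $\sqrt r$ from $u-r$ to $w/16$, and end in $[\sqrt w,2\sqrt w]$.

The absorbing heat kernel bounds the three successive costs below by $cr/w$, $c$ and $c\sqrt{r/w}$.

In units of $\sqrt K$, such an agent gains at least $0.9\sqrt r$ per step in the first period. She loses at most $0.11\sqrt r$ per step in the second. By the hypothesis, she does not switch. These paths were not counted in (19), and they supply the extra term. ∎

**Lemma 10.** *For large $k$,*
$$\log n(w_{k+1})\ge c\gamma_k^{-1/2},\qquad\Theta_k\le C\gamma_k.$$
*Moreover $D^+(w_k)-D(w_k)\to0$.*

*Proof.* By (19), $D^+$ converges. Lemma 9 with $u=w/2$ and $r=w/4$ therefore shows that the durations of successive dyadic scales eventually grow by factors exceeding $8$. Hence $n(w/2)\ge4n(w)$ for small $w$.

Now put $w=w_k$. Take a perfect square $m$ comparable to $c\gamma_k^{-1/2}$, with $c$ small. Apply Lemma 9 from the scale $4w$. It shows that $n$ at least doubles over every clock interval of length $w/m$ in $[w/2,2w]$. This proves the first claim.

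We next bound the scores of agents with adverse drift. Lemma 6 and the reflection principle give
$$\mathbb E\big[X(t)_+;\ X(t')\le0\text{ for some }t'\ge t\big]\le Cv(t)^{3/2}.$$
Indeed $x\Phi(-x)\le xe^{-x^2/2}$ for $x\ge0$, and $D^+$ is bounded. On the exceptional event, use Cauchy–Schwarz: the oscillation of $X$ before the next switch has $L^2$ norm $O(\sqrt{v(t)})$.

For a trend-follower, $|y(T)|\le y(0)+\sup_t|h(t)|+\sum_{t<T}X(t)_+$. Since $4>2^{3/2}$, summing over scales yields
$$\mathbb E\big[|y(T)|;\,X(T)\le0\big]\le CTv(T)^{3/2}.\tag{22}$$

Divide $[w/2,2w]$ into blocks of length $w/\sqrt m$, and put $z=m^{-1/8}\sqrt w$. Suppose $X\le-z$ at some time in a block meeting $[w/2,w]$. Apart from the exceptional event of Lemma 6, there are two possibilities.

In the first, $X\le-z/2$ throughout the preceding block, which starts at some time $T$. Then $|y(T)|\ge c2^{\sqrt m}Tz$. By (22), this has probability at most $Cwm^{1/8}2^{-\sqrt m}$.

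In the second, $X$ reaches zero and oscillates by at least $z/2$ within the two blocks. By Lemma 6, (17) and the bound on $D^+$, this has probability at most $Cwe^{-cm^{1/4}}$.

Summing over blocks, we obtain
$$\mathbb P\big(X(t)\le-z\text{ for some }n(w)\le t\le n(w/2)\big)\le Cwm^{-10}+C\sqrt m\,w^{1.05}\le Cw\gamma_k.$$
This bounds the contribution to $\Theta_k$ from $\vartheta\ge\sqrt w$. By (18), smaller overshoots contribute at most $Cq_k$. Finally, the same bound and (17) give $D^+(w)-D(w)\le C(m^{-1/8}+\gamma_k)$. ∎

### 5.4 Proof of parts 2 and 3

By Lemma 10, $\Theta_k\to0$. So (21) shows that $D(w_k)$ and $D^+(w_k)$ both tend to $\sqrt{2\pi}$. Lemma 8 now gives
$$w_k^{-1}\,\mathbb E\,g(X_0/\sqrt{w_k})\longrightarrow\int_0^\infty2x\,g(x)\,dx.$$
The condition $\int g=0$ is no restriction here, because $g$ can be changed freely on $x<0$. Thus $\mathbb P(X_0\le x)\sim x^2$. Since $X_0=|h_\infty|/\sqrt K$ for trend-followers, this is part 3.

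For part 2, use $D^+\ge D$, (21) and Lemma 10. For $k$ beyond some $k_0$, they give
$$\sum_{j\ge k}q_j\le2\big(\sqrt{2\pi}-D(w_k)\big)+Cw_k^\eta\le C\sum_{j\ge k_0}2^{-|j-k|/2}q_j.$$
This is an inequality of the hole-filling type used in elliptic regularity. Multiply it by $e^{\lambda(k\wedge l)}$, with $0<\lambda\le0.1$, and sum over $k\ge k_0$.

On the right, the coefficient of $q_je^{\lambda(j\wedge l)}$ is at most a constant $C'$ independent of $\lambda$ and $l$. On the left, it is at least $1/(2\lambda)$ whenever $j\ge k_0+1/\lambda$. Choose $\lambda<1/(4C')$, absorb the right side, and let $l\to\infty$. This gives $\sum_jq_je^{\lambda j}<\infty$.

Hence $\gamma_k\le Ce^{-\lambda k}$, and Lemma 10 gives $n(w)\ge\exp(w^{-c})$ for small $w$. Equivalently, $v(t)\ge(\log t)^{-\kappa}$ for some $\kappa$ and all large $t$. With (11), and after increasing $\kappa$, this proves part 2. ∎

## 6. Summary and outlook

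Under the assumptions of the theorem, the inefficient phase freezes into a marginal state. The coefficient of its pseudogap is exactly the value at which one switch provokes one more. The fundamentalists enter this coefficient only through the fraction $1-\bar\phi/\alpha$ of a perturbation that they leave unscreened. The approach to this state is at best logarithmic, and the memory of early times is never lost.

Several questions remain open. We have not proved an upper bound on $v(t)$ beyond $v(t)\to0$. A formal expansion of the balance in Lemma 8 suggests an overshoot proportional to $v$, and hence $v(t)\asymp1/\log t$, but this is only a conjecture. Our proof does not cover exactly tied initial scores, or times that grow with $N$ in a finite system. For $f<1$ it requires fast fundamentalists and $1-f\le\rho_0\alpha$. It would be particularly interesting to treat both groups on the same time scale near the efficient transition, where $1-\bar\phi/\alpha$ may vanish.

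## Appendix: Three estimates

**(A1) Gaussian suprema.** Let $F(t)$ be centred Gaussian, with standard deviation at most $\sigma\le\frac12$ and $\|F(t)-F(t')\|_2\le C|\delta(t)-\delta(t')|^{1/2}$. Dudley's bound and Gaussian concentration give
$$\mathbb P\Big(\sup_t|F(t)|>C\sigma\sqrt{\log(1/\sigma)}+\sigma x\Big)\le2e^{-x^2/2}.$$

**(A2) Variation.** Let $F(t,t')\ge0$ be random and subadditive over adjacent intervals. Suppose $\|F(t,t')\|_q\le C(\delta(t)-\delta(t'))^p$, with $pq>1$. Then
$$\mathbb E\sup\sum_iF(t_i,t_i')^q\le C\delta(T)^{pq},$$
where the supremum runs over disjoint intervals after $T$.

To prove this, use the bisection of [16]. Split the time axis at a single step so that each side carries at most half of the $\delta$-mass, and iterate. Every interval is a union of boundedly many pieces from each generation. In generation $i$, the sum of $F^q$ over all pieces has mean at most $C\delta(T)^{pq}2^{-i(pq-1)}$. Minkowski's inequality finishes the proof.

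**(A3) Monotone functions.** Let $|F|\le1$ be non-decreasing in finitely many of the $\zeta(t)$. Then
$$|\mathbb EFW(u)|\le2\|u\|_*,\qquad\big|\mathbb EF\,\big(W(u)W(u')-\langle u,u'\rangle\big)\big|\le4\|u\|_*|u'|.$$

For smooth $F$, monotonicity and $\langle b(t),e_0\rangle=\frac12$ give $|\partial_uF|\le2\|u\|_*\partial_{e_0}F$. The two expectations equal $\mathbb E\partial_uF$ and $\mathbb EW(u')\partial_uF$. Integration by parts along $e_0$ gives $\mathbb E\partial_{e_0}F\le1$ and $\mathbb E|W(u')|\partial_{e_0}F\le2|u'|$. The general case follows by mollification.
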